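# Spectral Higher-Order Neural Networks Reduce to Sparse and Pairwise Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral higher-order neural network (SHONN) of width $N$ trains $O(N^2)$ parameters per layer, but its forward pass runs through a frozen random tensor with $O(N^3)$ entries. We ask whether this tensor allows the model to compute anything that a network as small as its trainable part could not. At bounded depth, and for targets chosen before the tensor is drawn, it does not. If a SHONN with $L$ layers and $P$ trainable parameters represents a target with positive probability, then so does a triadic network of the same depth with $O(2^LP)$ nonzero weights in total. For polynomial targets of degree $d$, $O(d^3P)$ weights suffice at any depth. If the Jacobian of the target has rank comparable to $N$, even the hyperlinks can be removed: an ordinary perceptron with square activations, $L$ hidden layers and width $O(LN)$ computes the same map.

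## 1 Introduction

Higher-order networks let products of activations enter the forward pass [1]. Their cost is an old obstacle, since a triadic layer of width $N$ has $O(N^3)$ weights. The usual remedy is to factorize the weight tensor [2, 3]. Peri, Carletti, Fanelli and Febbe [4] took a different route, based on the spectral parametrization of [5]. They write each triadic weight as a difference of trainable eigenvalues times an eigenvector entry, which is frozen at initialization. Only $O(N^2)$ parameters per layer are trained, and large enough networks still represent every polynomial exactly. A sequel [6] shows that, on parity tasks, training reaches the degree limit imposed by the depth.

The theory of partly frozen networks mostly runs in the same direction. It shows that a random network can emulate a trainable one when only normalization layers [7] or biases [8] are tuned. Limitations are known for random features with a trained readout [9]. For deep models, Chatelain et al. [10] observed that frozen parameters leave empirical scaling laws unchanged, and asked whether the trainable ones are all that matter.

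SHONNs raise a precise question of this kind. The spectral parametrization removes the cubic cost from the parameter count but leaves it in the forward pass. *Does the remaining cubic computation buy any expressivity?* Counting parameters cannot decide this. It limits the dimension of the family of reachable functions, and says nothing about how hard each of them is to compute. In fact a single spectral layer does compute maps for which every network needs $\Omega(N^3)$ weights.

We show that such maps must depend on the particular tensor that was drawn. A target fixed in advance can be reached only if the trainable parameters compensate for every small change of the tensor. This forces the target to have a small network with no frozen part. To our knowledge, no such converse to the emulation theorems was known.

## 2 Results

### 2.1 Spectral Layers and Attainable Targets

A *triadic network* with $L$ layers and widths $N_0=n,N_1,\dots,N_L=m$ is a composition of $L$ maps

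$$y_k=b_k+\sum_i w_{ki}x_i+\sum_{i\le j}\tilde w_{kij}x_ix_j .\tag{1}$$

In a SHONN,

$$\tilde w_{kij}=(\lambda_{ij}-\mu_k)\,\phi_{kij}.\tag{2}$$

Here $\lambda,\mu,\phi$ are the quantities denoted $\tilde\lambda^{(in)},\tilde\lambda^{(out)},\tilde\phi$ in [4]. The affine part is unconstrained, because its eigenvectors are trained. We collect $b,w,\lambda,\mu$ from all layers in $\theta\in\mathbb R^P$, and the frozen entries in $\phi\in\mathbb R^M$. The network computes a map $F_{\theta,\phi}$. With $N=\max_\ell N_\ell$,

$$P=\sum_{\ell=1}^L\Big[N_\ell(N_{\ell-1}+2)+\tbinom{N_{\ell-1}+1}{2}\Big]\le 4LN^2,$$

whereas $M$ is of order $LN^3$ for equal widths. We assume only that the law of $\phi$ has a density.

Let $X\subseteq\mathbb R^n$ be any set, such as a dataset, the Boolean cube or the whole space. We call $f:X\to\mathbb R^m$ **attainable** if

$$\Pr_\phi\big[\text{there is }\theta\text{ with }F_{\theta,\phi}=f\text{ on }X\big]>0 .$$

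The parameters may depend on $\phi$ in any way and may be arbitrarily large. Training only the eigenvalues can only shrink the class of attainable targets, so that protocol is covered too.

### 2.2 Sparse Triadic Networks

Every attainable target is computed by a triadic network of the same depth and at most twice the width, with at most

$$8(2^L-1)P$$

nonzero triadic weights (Theorem 4.1). At bounded depth, the cost of the forward pass thus falls from $O(N^3)$ to $O(N^2)$.

For a polynomial target of degree $d$, a second construction uses $O(d^3P)$ weights, whatever the depth. Every lower bound on the arithmetic circuit size of such a target is therefore, up to a factor $O(d^3)$, a lower bound on the number of *trainable* parameters of a SHONN that attains it.

The reduction survives approximation. If the SHONN reaches error $\varepsilon$ with probability at least $\delta$, then a network with $O(2^LP)$ weights reaches error $C\varepsilon$. The constant $C$ does not depend on the target, the data distribution or the size of the trained weights (Theorem A.1).

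### 2.3 Pairwise Networks

A *pairwise network* is an ordinary multilayer perceptron with activation $t\mapsto t^2$ and an affine output layer. A pairwise layer of width $N$ performs $N$ nonlinear operations. A spectral layer forms about $N^2/2$ products, so its direct simulation takes width of order $N^2$.

Far fewer products can be put to use. Every target attainable on $\mathbb R^n$ has a pairwise network with $L$ hidden layers of width $O_L(N^{3/2})$. If its Jacobian has rank $r\ge1$ somewhere, width

$$92\,L\,(N/r)^3\,N$$

suffices (Theorem 4.2). Conversely, a SHONN simulates a pairwise network at the same width and about twice the depth. At bounded depth, and for targets with $r$ comparable to $N$, the two architectures are hence equally expressive up to constant factors in width and depth. This regime includes every map $\mathbb R^n\to\mathbb R^n$ that is locally invertible somewhere, when the hidden widths are $O(n)$.

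## 3 Discussion

At bounded depth or degree, the trainable parameter count of a SHONN bounds the computational complexity of every target it can attain. Appendix B shows that the linear dependence on $P$ is optimal, and that the target must be fixed before the tensor is drawn.

The mechanism extends beyond SHONNs. Lemmas 4.1 and 4.2 apply to any model that is polynomial in $P$ trainable parameters and of degree $D$ in its frozen random weights. For an attainable target, all but $DP$ of the frozen weights can be set to zero, provided the others are given suitable complex values.

The results have three limits. They prove existence and give no efficient algorithm. The constant $C$ in Theorem A.1 is very large, so that theorem concerns the limit of high accuracy and does not bear on the benchmark accuracies or training stability reported in [4]. Finally, without a rank assumption we place the pairwise width only between $N^{4/3}$ and $N^{3/2}$.

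## 4 Methods

### 4.1 Fixing the Trainable Parameters

By a *manifold* we mean a nonempty smooth embedded submanifold of a real vector space. We use the standard properties of semialgebraic sets and their dimension [11].

**Lemma 4.1.** *If $f$ is attainable, there are a single $\theta\in\mathbb R^P$ and a manifold $V\subseteq\mathbb R^M$ of codimension at most $P$ such that $F_{\theta,\phi}=f$ on $X$ for all $\phi\in V$.*

*Proof.* The pairs $(\theta,\phi)$ with $F_{\theta,\phi}=f$ on $X$ form a real algebraic set $W$. Its projection to $\mathbb R^M$ has positive measure, so $\dim W\ge M$. If $W_\theta$ denotes the fibre over $\theta$, we also have $\dim W\le P+\max_\theta\dim W_\theta$. Some nonempty fibre therefore has dimension at least $M-P$, and it contains a manifold of its own dimension. ∎

### 4.2 Reduction to a Sparse Triadic Network

**Theorem 4.1.** *Let $f$ be attainable on $X$ by a SHONN with $L$ layers and $P$ trainable parameters.*

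1. *A real triadic network with $L$ layers and widths at most $2N_\ell$ computes $f$ on $X$, using at most $8(2^L-1)P$ nonzero triadic weights and $2P$ nonzero affine weights.*
2. *If $X=\mathbb R^n$ and $f$ has degree at most $d$, where $d\ge1$, the same holds with widths $2dN_\ell$, with $4d^3P$ triadic weights and $2dP$ affine weights.*

We first describe the case of one layer. With $\theta$ fixed by Lemma 4.1, the condition $F_{\theta,\phi}=f$ is a consistent linear system in $\phi$ of rank at most $P$. If a solution has more than $P$ nonzero entries, we can move along a line of solutions, changing only those entries, until one of them vanishes. This is Carathéodory's argument.

In a deep network the equations are nonlinear. However, complex varieties of low degree and low codimension are covered by lines, by a classical count (see [12, §V.4]). The next lemma combines that count with Carathéodory's argument.

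**Lemma 4.2 (Sparse points).** *Let $Z\subseteq\mathbb C^M$ be the zero set of any family of polynomials of degree at most $D$, where $D\ge1$. Every irreducible component $Z_0$ of codimension $c$ contains a point with at most $Dc$ nonzero coordinates.*

*Proof.* We first choose linear combinations $p_1,\dots,p_c$ of the given polynomials such that $Z_0$ is a component of their zero set $Y$. Suppose that $i<c$, and that every component of $\{p_1=\dots=p_i=0\}$ containing $Z_0$ has codimension $i$. None of these components lies in $Z$, because $Z_0$ is a component of $Z$. A generic combination $p_{i+1}$ thus vanishes identically on none of them, and the property passes to $i+1$. At $i=c$ it gives the claim.

Let $z\in Z_0$ have a support $S$ of minimal size, and suppose that $|S|>Dc$. The points of $Z_0$ lying on no other component of $Y$ are dense in $Z_0$ for the Euclidean topology. Choose such points $z_\nu\to z$.

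For $v\in\mathbb C^S$, consider the coefficients of $t,t^2,\dots,t^D$ in $p_a(z_\nu+tv)$, for $a=1,\dots,c$. These are $Dc$ homogeneous polynomials of positive degree in $|S|>Dc$ variables, so they vanish at a common unit vector $v_\nu$. The line $z_\nu+\mathbb Cv_\nu$ lies in $Y$. Being irreducible, it lies in a component through $z_\nu$, which must be $Z_0$.

Along a subsequence, $v_\nu$ tends to a unit vector $v\in\mathbb C^S$. As $Z_0$ is closed, it contains $z+\mathbb Cv$. Choose $j$ with $v_j\ne0$. Then $z-(z_j/v_j)v\in Z_0$ has smaller support than $z$, a contradiction. ∎

*Proof of Theorem 4.1.* (1) If the activations of a layer have degree at most $e$ in $\phi$, those of the next have degree at most $2e+1$. Hence $F_{\theta,\phi}(x)$ has degree at most

$$\Delta=2^L-1$$

in $\phi$. Fix $\theta$ and $V$ as in Lemma 4.1. The complex solution set of the equations $F_{\theta,\phi}(x)=f(x)$, $x\in X$, contains $V$, so it has a component of complex codimension at most $P$. Lemma 4.2 gives a complex solution with at most $\Delta P$ nonzero entries. By (2), the corresponding network has at most $\Delta P$ nonzero triadic weights.

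Store the real and imaginary parts of each hidden activation in two neurons, and output the real part. A term $\tilde w z_iz_j$ becomes at most four real monomials in each of two neurons. The affine weights are real and are at most duplicated. This proves (1).

(2) Subtract from every activation its value at $x=0$. This removes the biases and changes the linear weights, but leaves $\lambda,\mu,\phi$ untouched. So $f-f(0)$ is attainable by the architecture without biases, and we apply Lemma 4.1 to that architecture.

Without biases, induction on the layers shows that the homogeneous part $z^{(e)}$ of degree $e$ in $x$ of any activation $z$ is homogeneous of degree $e-1$ in $\phi$. We impose only that the output agree with $f-f(0)$ in degrees $1,\dots,d$. These equations have degree at most $d$ in $\phi$ and hold on $V$. By Lemma 4.2 they have a complex solution with at most $dP$ nonzero entries.

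The resulting network may produce unwanted terms of degree above $d$. We remove them by Strassen's homogenization [13]. Replace each hidden neuron by $d$ neurons holding its homogeneous parts:

$$y_k^{(e)}=\sum_i w_{ki}z_i^{(e)}+\sum_{i\le j}\tilde w_{kij}\sum_{\substack{a+b=e\\ a,b\ge1}}z_i^{(a)}z_j^{(b)},\qquad 1\le e\le d .$$

The last layer sums these parts and adds $f(0)$. Each triadic weight is used at most $\binom d2$ times, and each linear weight at most $d$ times. Passing to real and imaginary parts gives at most $8\binom d2dP\le4d^3P$ triadic weights and $2dP$ affine weights. ∎

### 4.3 Reduction to a Pairwise Network

**Theorem 4.2.** *Let $f$ be attainable on $\mathbb R^n$ by a SHONN with $L$ layers and widths at most $N$. Let $r$ be the maximal rank of its Jacobian. Then $f$ is computed by a real pairwise network with $L$ hidden layers, whose width can be taken to be*

1. *at most $C_LN^{3/2}$, where $C_L$ depends only on $L$;*
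2. *at most $92LN^4/r^3$, if $r\ge1$.*

*Conversely, a pairwise network with $L$ hidden layers and all widths at most $N$ is almost surely represented by a SHONN with $2L+1$ layers and widths at most $N$.*

The converse is immediate. A spectral layer with all eigenvalues zero is an arbitrary affine map. A layer with equal input and output widths, with $\lambda_{ii}=1$ and all other parameters zero, squares its inputs and applies the matrix $(\phi_{kii})_{k,i}$. That matrix is almost surely invertible, so the next affine layer can undo it.

For the direct part, fix $\theta$ as in Lemma 4.1 and put $Q=5LN^2\ge P+LN^2$. We replace the layers one at a time, maintaining the following statement.

> **$(I_\ell)$** There are a map $h:\mathbb R^n\to\mathbb R^{N_{\ell-1}}$, computed by a pairwise network with $\ell-1$ hidden layers of the required width, and a manifold $V$ of codimension at most $P+(\ell-1)N^2$ in the space of frozen entries of layers $\ell,\dots,L$. At every point of $V$, these layers send $h(x)$ to $f(x)$ for all $x$.

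Statement $(I_1)$ is Lemma 4.1 with $h(x)=x$, and $(I_{L+1})$ is the theorem.

Assume $(I_\ell)$. Write points of $V$ as $\psi=(\phi^\ell,\phi')$, where $\phi^\ell$ belongs to layer $\ell$. Let $y_\psi(x)$ be the output of layer $\ell$ on input $h(x)$. Let $G(y,\phi')$ be the map computed by the later layers, with $G=y$ if $\ell=L$. From now on, $\lambda,\mu$ are the eigenvalues of layer $\ell$.

The idea is that the output is sensitive to only $Q$ directions of $\phi^\ell$, so few products can reach many relevant outputs. The first lemma makes this precise. It also shows that the irrelevant outputs are irrelevant exactly, and not just to first order.

**Lemma 4.3 (Invisible directions).** *There are a manifold $V'\subseteq V$ with $\operatorname{codim}V'\le\operatorname{codim}V+N^2$ and a subspace $\mathcal K\subseteq\mathbb R^{N_\ell}$ such that the following hold for every $\psi\in V'$.*

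*(a) $G(y_\psi(x)+v,\phi')=f(x)$ for all $x\in\mathbb R^n$ and $v\in\mathcal K$.*

*(b) There are vectors $g_1,\dots,g_{N_\ell}$ of polynomials in $x$ of degree at most $4^L$, having rank at least $r$ over $\mathbb R(x)$, such that $\mathcal K=\{v:\sum_kv_kg_k=0\}$ and*

$$\dim_{\mathbb R}\operatorname{span}\{g_kh_ih_j:\ \lambda_{ij}\ne\mu_k\}\le Q.\tag{3}$$

*Proof.* For a manifold $U\subseteq V$, consider the polynomials in $(x,y,\phi')$ of degree at most $2^L$ that vanish at all points $(x,y_\psi(x),\phi')$ with $x\in\mathbb R^n$ and $\psi\in U$. They form a vector space $\mathcal I_U$, which contains the components of $G-f$. Let the vector $\zeta$ list a basis of $\mathcal I_U$. For $\psi\in U$, set

$$g_k(x)=\partial_{y_k}\zeta\,(x,y_\psi(x),\phi'),\qquad \mathcal K_U(\psi)=\Big\{v:\sum_kv_kg_k=0\Big\}.$$

Shrinking $U$ can only enlarge $\mathcal I_U$, and so can only shrink $\mathcal K_U(\psi)$.

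Start from $U=V$ and $\mathcal K=\mathbb R^{N_\ell}$. We maintain the two conditions

$$\mathcal K_U(\psi)\subseteq\mathcal K\ \text{ for all }\psi\in U,\qquad \operatorname{codim}U\le\operatorname{codim}V+N\operatorname{codim}\mathcal K .$$

Suppose the inclusion is strict somewhere, and let $\nu<\dim\mathcal K$ be the least dimension of $\mathcal K_U(\psi)$. This space is the kernel of a matrix depending polynomially on $\psi$. On the open subset of $U$ where its dimension is $\nu$, it therefore defines a smooth map to the Grassmannian of $\nu$-planes in $\mathcal K$. That Grassmannian has dimension at most $N(\dim\mathcal K-\nu)$. Replace $U$ by a local fibre through a point where this map has maximal rank, and replace $\mathcal K$ by the value on that fibre. By the constant rank theorem, the new $U$ is a manifold and both conditions persist.

Since $\dim\mathcal K$ decreases, the process stops. It ends with a manifold $V'=U$ on which $\mathcal K_U(\psi)=\mathcal K$ identically.

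Let $v\in\mathcal K$. By the definition of $\mathcal K_U$, the derivative $\sum_kv_k\partial_{y_k}$ maps $\mathcal I_U$ into itself. Hence all its iterates, applied to $G-f$, vanish at the points $(x,y_\psi(x),\phi')$. Taylor's formula gives (a).

For (b), the degree bound follows from $\deg y_\psi\le2^L$. The rows of $\partial_yG(y_\psi(x),\phi')$ are linear combinations of the rows of the matrix with columns $g_k$. By the chain rule applied to $f(x)=G(y_\psi(x),\phi')$, that matrix has rank at least $r$.

Finally, the directions $\dot\phi$ for which $(\dot\phi,0)$ is tangent to $V'$ at $\psi$ form a subspace of codimension at most $\operatorname{codim}V'\le Q$ in the space of $\phi^\ell$. Differentiating $\zeta(x,y_\psi(x),\phi')=0$ in such a direction gives

$$\sum_{k,\ i\le j}(\lambda_{ij}-\mu_k)\,\dot\phi_{kij}\,g_kh_ih_j=0 .$$

The left side is thus a linear map of $\dot\phi$ of rank at most $Q$. Its image is the span in (3). ∎

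**Lemma 4.4 (Dimension of products).** *Let $\mathcal G\subset\mathbb R[x]^q$ and $\mathcal H\subset\mathbb R[x]$ be finite-dimensional spaces, and let $\mathcal G\mathcal H$ be the span of their products.*

*(a) If all the products have degree at most $e$, then $\dim\mathcal G\cdot\dim\mathcal H\le2^e\dim\mathcal G\mathcal H$.*

*(b) Suppose $\mathcal H$ contains all products $z_iz_j$ of $r$ algebraically independent polynomials $z_1,\dots,z_r$. If $s=\dim\mathcal G\le\lceil r/2\rceil$, then $\dim\mathcal G\mathcal H\ge sr^2/4$.*

*Proof.* Under a monomial order on a free module, the dimension of a space is the number of its leading monomials, and leading monomials multiply. Part (a) follows because a monomial of degree at most $e$ has at most $2^e$ divisors.

For (b), the $\mathbb R[z]$-module generated by $\mathcal G$ is finitely generated and torsion-free, so it embeds in a free $\mathbb R[z]$-module. There $\mathcal G$ has $s$ leading monomials, each with $\binom{r+1}2$ multiples by quadratic monomials.

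Two distinct leading monomials $a,b$ share at most $r$ such multiples. Indeed, if $au=bu'$ with $u,u'$ quadratic, then $a$ and $b$ lie in the same component and have equal degree. Fix a variable whose exponent is larger in $b$ than in $a$. It must divide $u$, which leaves at most $r$ choices. Therefore

$$\dim\mathcal G\mathcal H\ge s\tbinom{r+1}2-r\tbinom s2=\tfrac12sr(r+2-s)\ge\tfrac14sr^2 .\qquad∎$$

*Proof of Theorem 4.2.* Choose $\psi\in V'$ where the projection to $\phi^\ell$ has maximal rank. The local fibre through $\psi$ is a manifold of codimension at most $P+\ell N^2$ in the space of $\phi'$, and $y_\psi$ is the same map at all its points. By Lemma 4.3(a), statement $(I_{\ell+1})$ follows if one hidden layer of squares, fed by $h(x)$, computes $y_\psi(x)$ up to an error with values in $\mathcal K$.

We count the squares required. The affine part takes at most $2N$, since $4t=(t+1)^2-(t-1)^2$. For $T\subseteq\mathbb R$, with complement $T^c$, put

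$$\mathcal G_T=\operatorname{span}\{g_k:\mu_k\in T\},\qquad\mathcal H_T=\operatorname{span}\{h_ih_j:\lambda_{ij}\in T\}.$$

By (3),

$$\dim\mathcal G_T\mathcal H_{T^c}\le Q\qquad\text{for every }T.\tag{4}$$

There are two ways to compute a group of triadic terms.

* **By inputs.** Any group of terms with $\lambda_{ij}\in T$ takes at most $2\dim\mathcal H_T$ squares. Choose a basis of $\mathcal H_T$ among the products $h_ih_j$, and write each as a difference of two squares.
* **By outputs.** Any group of terms with $\mu_k\in T$ takes at most $N\dim\mathcal G_T$ squares, modulo $\mathcal K$. Their sum has values in the coordinate subspace indexed by $\{k:\mu_k\in T\}$, whose image modulo $\mathcal K$ has dimension $\dim\mathcal G_T$. So we need that many quadratic forms in $h$, each a signed sum of at most $N$ squares.

*Bound (1).* Put $\gamma=2^{2\cdot4^L}$. By (4) and Lemma 4.4(a),

$$\dim\mathcal G_T\cdot\dim\mathcal H_{T^c}\le\gamma Q .$$

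Call $T$ *large* if $\dim\mathcal G_T\ge\sqrt N$, and *small* otherwise. If $T$ is small, the terms with $\mu_k\in T$ take at most $N^{3/2}$ squares. If $T$ is large, the terms with $\lambda_{ij}\notin T$ take at most $2\gamma Q/\sqrt N=10\gamma LN^{3/2}$ squares. It remains to cover all nonzero terms by at most three groups of these two kinds.

Suppose first that some singleton $T$ is large. It handles the terms with $\lambda_{ij}\notin T$. The other nonzero terms have both $\lambda_{ij}\notin T^c$ and $\mu_k\in T^c$, so $T^c$ handles them whether it is large or small.

Suppose next that all singletons are small. If $\mathbb R$ is small, we are done. Otherwise take a minimal large subset $T$ of the values $\mu_k$. It is a union of two small sets. If $T^c$ is large, then $T$ and $T^c$ handle all terms. If $T^c$ is small, then $\mathbb R$ is a union of three small sets. This proves (1).

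*Bound (2).* Choose $r$ of the vectors $g_k$ that are independent over $\mathbb R(x)$. The corresponding spaces $g_k\mathcal H_{\{\mu_k\}^c}$ form a direct sum inside the span in (3). Hence some singleton $T$ satisfies

$$\dim\mathcal H_{T^c}\le Q/r .$$

We compute the terms with $\lambda_{ij}\notin T$ by inputs. All other nonzero terms have $\mu_k\in T^c$, and we compute them by outputs.

To bound $s=\dim\mathcal G_{T^c}$, take a subspace $\mathcal G\subseteq\mathcal G_{T^c}$ of dimension $s_0=\min(s,\lceil r/2\rceil)$. By (4),

$$\dim\mathcal G\mathcal H_{\mathbb R}\le\dim\mathcal G\mathcal H_T+s_0\dim\mathcal H_{T^c}\le2Q .$$

Since $f$ factors through $h$, the Jacobian of $h$ has rank at least $r$ somewhere, so $r$ of the $h_i$ are algebraically independent. Lemma 4.4(b) gives $s_0\le8Q/r^2$. As $s,r\le N$, it follows that $s\le2Ns_0/r\le16QN/r^3$. The total number of squares is at most

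$$2N+\frac{2Q}r+\frac{16QN^2}{r^3}\le\frac{92LN^4}{r^3}.\qquad∎$$

## Appendix A. Proof of the Reduction under Approximation

**Theorem A.1.** *Fix the architecture, the law of $\phi$, and $\delta>0$. There is a constant $C$ with the following property. Let $\rho$ be a compactly supported probability measure on $\mathbb R^n$, let $f\in L^2(\rho;\mathbb R^m)$, and suppose that*

$$\Pr_\phi\Big[\inf_\theta\|F_{\theta,\phi}-f\|_{L^2(\rho)}<\varepsilon\Big]\ge\delta .$$

*Then some real triadic network with $L$ layers, widths at most $2N_\ell$, and at most $32(2^L-1)P$ triadic and $2P$ affine nonzero weights is within $C\varepsilon$ of $f$ in $L^2(\rho)$.*

We again move along lines, now keeping the gradient of a loss and its Hessian determinant constant.

*Proof.* Below, *bounded* means bounded in terms of the architecture, the law of $\phi$ and $\delta$.

All residuals $F_{\theta,\phi}-f$ lie in one subspace of $L^2(\rho;\mathbb R^m)$ of bounded dimension. Let $E(\theta,\phi)$ be the coordinate vector of the residual in an orthonormal basis. It is a polynomial of bounded degree, and of degree at most $\Delta=2^L-1$ in $\phi$. Its Hermitian norm equals the $L^2$ error, also for complex $\phi$.

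**Step 1: a nondegenerate loss.** Choose $B$ so that the set $A$ of those $\phi$ admitting a $\theta$ with $|\theta|\le B$ and $|E|<\varepsilon$ has probability at least $\delta/2$. For $a\in\mathbb R^P$ with $|a|\le1$, put

$$\mathcal L=\sum_iE_i^2+\eta|\theta-a|^2,\qquad \eta=\frac{\varepsilon^2}{(B+1)^2},\qquad\Gamma=\nabla_\theta\mathcal L,\qquad J=\det\partial_\theta\Gamma .$$

Critical points in $\theta$ solve $\theta+(2\eta)^{-1}\nabla_\theta\sum_iE_i^2=a$. By the theorems of Sard and Fubini, we can fix $a$ so that, for almost every $\phi$, all critical points have $J\ne0$.

Let $\theta(\phi)$ be the lexicographically least minimizer of $\mathcal L(\cdot,\phi)$, and let $e(\phi)=E(\theta(\phi),\phi)$. Then $|e|\le2\varepsilon$ on $A$.

On $\{J\ne0\}\subset\mathbb C^{P+M}$, the functions $(\Gamma,\phi)$ are local coordinates. Let $\mathcal D_j$ denote differentiation in $\phi_j$ with $\Gamma$ held fixed, and set

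$$\|E\|_s=\max_{i,\ |\alpha|\le s}|\mathcal D^\alpha E_i| .$$

By Cramer's rule, $J\mathcal D_j$ is a polynomial vector field. For $|\alpha|\le s$, the function $\mathcal D^\alpha E_i$ is therefore a polynomial of degree at most $\beta(s)$ divided by a power of $J$, where $\beta$ depends only on the architecture. Define $s_0=0$ and $s_{k+1}=s_k+\beta(s_k)$, and write $s_*=s_M$.

**Step 2: a point where all derivatives are small.** We use a standard estimate from the Yomdin–Gromov theory of semialgebraic maps [14], and include its proof. Choose a bounded $R$ such that $\phi\notin[-R,R]^M$ has probability below $\delta/4$. The map $\theta(\cdot)$ is semialgebraic, so the open set $U$ on which it is locally $C^{s_*}$ has null complement. For $\tau\ge1$ and $|\alpha|<s_*$, consider the sets

$$\big\{\phi\in U:\ |\partial^\alpha e_i|\le2\tau^{|\alpha|}\varepsilon,\ \ |\partial_j\partial^\alpha e_i|>2\tau^{|\alpha|+1}\varepsilon\big\}.\tag{5}$$

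Each is defined by a first-order formula that depends only on the architecture, with $\tau,\varepsilon,\eta,a$ and the coefficients of $E$ as parameters. Members of a semialgebraic family have a uniformly bounded number of connected components [11]. So each set (5) meets every line parallel to the $j$-th axis in a bounded number of intervals or points. On each interval $\partial^\alpha e_i$ is monotone, and the two inequalities limit the length to $2/\tau$.

The union of the sets (5) thus has volume $O(1/\tau)$ inside the cube. Since $\phi$ has a density, a bounded $\tau$ makes the probability of this part of the cube smaller than $\delta/4$. We can then pick $\phi\in A\cap U\cap[-R,R]^M$ outside all the sets (5), with $J(\theta(\phi),\phi)\ne0$.

Induction on $|\alpha|$ gives $|\partial^\alpha e_i(\phi)|\le2\tau^{|\alpha|}\varepsilon$ for $|\alpha|\le s_*$. Because $\Gamma$ vanishes on the graph of $\theta(\cdot)$, we have $\partial^\alpha e=\mathcal D^\alpha E$ at this point. Hence $\|E\|_{s_*}\le2\tau^{s_*}\varepsilon$ there. We keep $\theta=\theta(\phi)$ fixed from now on.

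**Step 3: removing the entries one at a time.** Suppose the support $S$ of the current $\phi\in\mathbb C^M$ has more than $4\Delta P$ elements. The $P$ components of $\Gamma$ have degree at most $2\Delta$ in $\phi$, and $J$ has degree at most $2\Delta P$. Keeping $\Gamma$ and $J$ constant along $\phi+tv$ therefore imposes at most $4\Delta P$ homogeneous equations on $v\in\mathbb C^S$. Take a nonzero solution. Scale it so that $v_j=-\phi_j$ at an index $j$ where $|v_j|$ is largest. Then $\phi+v$ has smaller support, and $|v|_\infty\le|\phi|_\infty$.

Along this line $d/dt=\sum_jv_j\mathcal D_j$, because $\Gamma$ is constant. For $|\alpha|\le s$, each $\mathcal D^\alpha E_i$ is a polynomial in $t$ of degree at most $\beta(s)$, because $J$ is a nonzero constant. Its finite Taylor expansion gives

$$\|E\|_s(\theta,\phi+v)\le\exp(|v|_1)\,\|E\|_{s+\beta(s)}(\theta,\phi).\tag{6}$$

After at most $M$ steps the support has at most $4\Delta P$ elements, and throughout $|v|_1\le M2^MR$. By (6) and Step 2, the final $\|E\|_0$ is at most a bounded multiple of $\varepsilon$. We pass to real and imaginary parts as in Theorem 4.1. Keeping only the real part of the output does not increase the error. ∎

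## Appendix B. Sharpness and Comparison with Earlier Results

We use the classical transcendence degree bound [15, Ch. 5]. The coefficients of the map computed by a network are integer polynomials in its nonzero weights. A map with $K$ algebraically independent coefficients thus needs at least $K$ nonzero weights.

**The target must be fixed first.** Take one layer of width $N$ with $\lambda_{ij}=1$, $\mu_k=0$ and no affine part. Its coefficients are the $\phi_{kij}$, which are almost surely algebraically independent. Every triadic or pairwise network computing this map has at least $N^2(N+1)/2$ weights, although $P=O(N^2)$.

**The dependence on $P$ is optimal.** Let $q$ be least with $\binom{q+1}2\ge n$, and take widths $(n,qn,n)$. Then $N=\Theta(n^{3/2})$ and $P=\Theta(n^3)$. In the spirit of the widening construction of [7], let the first layer make $q$ copies of each input. Each quadratic monomial then appears on at least $n$ pairs $(i,j)$, and the corresponding vectors $(\phi_{kij})_k$ almost surely span $\mathbb R^n$. With $\mu=0$, every quadratic map $\mathbb R^n\to\mathbb R^n$ is therefore attainable. A generic one needs $\Omega(n^3)=\Omega(P)$ weights.

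**Linear pairwise width requires a rank assumption.** Consider the same generic target. In a pairwise network with $H$ hidden neurons in total, the quadratic part of the output has the form $\sum_{a\le H}c_a\langle u_a,x\rangle^2$ with $c_a,u_a\in\mathbb R^n$. This forces $2nH\ge n^2(n+1)/2$, so $H=\Omega(N^{4/3})$.

**Lemma 4.2 is sharp.** Take $c$ equations $z_{a1}z_{a2}\cdots z_{aD}=1$ in disjoint sets of variables. Every solution has $Dc$ nonzero coordinates.

**Comparison.** The bounds in [4, 6] concern the number of trained parameters and the degree of the output, and leave $\Theta(N^3)$ weights per layer in the forward pass. The closest sparsity result we know is Theorem 3 of [7]. It treats one emulation construction for ReLU networks of width $d$, and thins its frozen matrices at random to $\tilde O(d^{5/2})$ entries per layer, against $O(d^2)$ trainable parameters. That setting differs from ours, since its surviving weights stay random while ours are chosen. Theorem 4.1 applies to every way in which a SHONN might represent the target, and gives a total weight count linear in the number of trainable parameters.

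## References

[1] C. L. Giles and T. Maxwell, "Learning, invariance, and generalization in high-order neural networks," *Applied Optics* 26, 1987.

[2] Y. Shin and J. Ghosh, "The pi-sigma network: an efficient higher-order neural network for pattern classification and function approximation," *IJCNN*, 1991.

[3] G. Chrysos et al., "Deep polynomial neural networks," *IEEE TPAMI* 44, 2022.

[4] G. Peri, T. Carletti, D. Fanelli and D. Febbe, "Spectral higher-order neural networks," arXiv:2603.28420, 2026.

[5] L. Giambagli, L. Buffoni, T. Carletti, W. Nocentini and D. Fanelli, "Machine learning in spectral domain," *Nature Communications* 12, 2021.

[6] G. Peri, D. Febbe and D. Fanelli, "Spectral higher-order neural networks have sharp expressivity bounds," arXiv:2607.19042, 2026.

[7] A. Giannou, S. Rajput and D. Papailiopoulos, "The expressive power of tuning only the normalization layers," *COLT*, 2023; arXiv:2302.07937.

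[8] E. Williams et al., "Expressivity of neural networks with random weights and learned biases," arXiv:2407.00957, 2024.

[9] G. Yehudai and O. Shamir, "On the power and limitations of random features for understanding neural networks," *NeurIPS*, 2019.

[10] A. Chatelain, A. Djeghri, D. Hesslow, J. Launay and I. Poli, "Is the number of trainable parameters all that actually matters?," arXiv:2109.11928, 2021.

[11] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[12] J. Kollár, *Rational Curves on Algebraic Varieties*, Springer, 1996.

[13] V. Strassen, "Vermeidung von Divisionen," *J. Reine Angew. Math.* 264, 1973.

[14] M. Gromov, "Entropy, homology and semialgebraic geometry," *Astérisque* 145–146, 1987.

[15] P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.
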